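# Ockham's Razor without a Simplicity Ranking: Efficient Convergence for Arbitrary Comparison Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly's efficiency theorem compares deterministic, convergent strategies by worst-case errors, retractions and retraction times over the levels of a simplicity concept. Here the levels are replaced by an arbitrary family of sets of worlds, in an arbitrary solvable problem. The family determines topologically which worlds are simplest, and a solution is always optimal exactly when it is always Ockham and stalwart in that sense. For data-driven rankings, this yields a necessary and sufficient condition for the conclusion of Kelly's theorem. The existence of simplicity concepts is characterized by Baire category when answers may be refined, and is NP-complete for a class of finitely presented problems when they may not.

## 1 Problems, Costs and Efficiency

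### 1.1 Problems and Strategies

The setting is that of Kelly (2007a). Fix a set $I$ of inputs. A **problem** $(K,\Theta)$ consists of a nonempty set $K\subseteq I^\omega$ of **worlds** and a partition $\Theta$ of a superset of $K$ into **answers**. The answer containing world $w$ is $H_w$.

A **node** is a finite initial segment of a world. The letters $e,x,y,z$ range over nodes, $\le$ is the extension order, and $[y,x]$ and $[y,x)$ are intervals in that order. The length $|e|$ is the **time** of $e$, and $e_-$ is $e$ without its last entry. The initial segment of $w$ of length $i$ is $w|i$.

Let $K_e$ be the set of worlds extending $e$. These sets are a basis for a topology on $K$, with closure operator $\mathrm{cl}$. Answer $H$ is **refuted** at $e$ if $H\cap K_e=\emptyset$. A condition holds **eventually along** $w$ if it holds at all sufficiently long $w|i$. It holds **from $e$ onward** if it holds at all $x\ge e$, and **always** if it holds at all nodes.

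A **strategy** $M$ assigns to each node an answer or the symbol ?. It is a **solution at** $e$ if, for each $w\in K_e$, it eventually outputs $H_w$ along $w$. A **solution** is a solution at the empty node. Throughout, $(K,\Theta)$ is assumed solvable, and $N$ is a fixed solution.

Put $M(e_-)=\,?$ when $e$ is empty. Say that, at $e$:

- $M$ **retracts** if $?\ne M(e_-)\ne M(e)$;
- $M$ **retains** its answer if $?\ne M(e_-)=M(e)$;
- $M$ **adopts** an answer if $?\ne M(e)\ne M(e_-)$;
- $M$ is **free** if it does not retain an answer.

### 1.2 Costs

Let $\epsilon(M,w)$ count the times at which $M$ outputs a false answer in $w$. Let $\rho(M,w)$ list its retraction times in $w$ in ascending order. Kelly puts $\sigma\preceq\tau$ when some subsequence of $\tau$ dominates $\sigma$ term by term.

Let $t_j(\sigma)$ be the $j$th entry of $\sigma$ from the end, or $0$ if there is none. Then $\sigma\preceq\tau$ if and only if $t_j(\sigma)\le t_j(\tau)$ for all $j\geq1$. So the **cost**

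$$\lambda(M,w)=(\epsilon(M,w),\rho(M,w))$$

may be viewed as a vector $(\epsilon,t_1,t_2,\ldots)$, ordered coordinatewise. Kelly's least upper bounds on costs are then coordinatewise suprema in $\omega+1$.

In writing such bounds, $*$ is concatenation and $\omega^{(n)}$ is a list of $n$ copies of $\omega$. The expression $\sigma*\omega^{(\omega)}$ denotes the bound in which every $t_j$ is $\omega$.

### 1.3 Comparison Classes

Fix a family $\mathcal C$ of subsets of $K$, called **classes**. The classes need not be ordered, disjoint, exhaustive or Borel. For $C\subseteq K$ and a solution $M$ at $e$, define:

$$\lambda_C(M,e)=\sup_{w\in C\cap K_e}\lambda(M,w),$$

where the empty supremum is zero. A **rival** of $M$ at $e$ is a solution at $e$ that agrees with $M$ at all proper initial segments of $e$. Write $M\le_e M'$ if $\lambda_C(M,e)\le\lambda_C(M',e)$ for all $C\in\mathcal C$. A solution $M$ at $e$ is:

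- **optimal** at $e$ if $M\le_e M'$ for every rival $M'$;
- **beaten** at $e$ if some rival $M'$ has $M'\le_e M$ and $M\not\le_e M'$;
- **strongly beaten** at $e$ if some rival has strictly lower cost on every class that meets $K_e$.

### 1.4 Simplicity Concepts

A **ranking** is a map $\Lambda$ from $K$ to the ordinals. Its nonempty fibers are its **levels**. Let $B_e$ be the set of worlds of least rank in $K_e$.

The ranking is **data-driven** if $w\in B_e\subseteq H_w$ holds eventually along each $w$. Equivalently, each set $\{w:\Lambda(w)\ge\alpha\}$ is open and each answer is relatively open in each level. The ranking **preserves answers** if no answer meets two levels.

Suppose that $\Lambda$ has values in $\omega$. Let $L_0,L_1,\ldots$ be the nonempty intersections of its levels with $K_e$, in order. A **forcible path** at $e$ is a choice of nonempty sets $P_j\subseteq L_j$ such that $P_j\subseteq\mathrm{cl}(P_{j+1})$ whenever $L_{j+1}$ exists.

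A **simplicity concept** is an $\omega$-valued, data-driven, answer-preserving ranking with a forcible path at every node. It is **univocal** if each $B_e$ lies within one answer. It is **strong** if each level lies in the closure of the next, when there is a next.

Answer $H$ is **$\Lambda$-Ockham** at $e$ if $B_e\subseteq H$. Strategy $M$ is **$\Lambda$-normal** at $e$ if:

1. $M(e)$ is ? or is $\Lambda$-Ockham at $e$;
2. $M$ retains $M(e_-)$ if that answer is $\Lambda$-Ockham at $e$.

Let $M_\Lambda$ output the $\Lambda$-Ockham answer when there is one, and ? otherwise. If $\Lambda$ is data-driven, then $M_\Lambda$ is a solution that is always $\Lambda$-normal.

Theorem 1 of Kelly (2007a) takes $\mathcal C$ to be the levels of a simplicity concept. It states that a solution is always optimal iff it is always $\Lambda$-normal iff it is never beaten. (His further requirement of responsiveness holds of every solution.) His theorems 2 and 3 allow an arbitrary past and use strong beating. They cover univocal concepts and, with errors left out of the cost, strong concepts. His question 1 asks when a simplicity concept exists.

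Theorems 1 and 2 below treat every family $\mathcal C$. Theorems 3–5 apply them to data-driven rankings, and proposition 10 recovers Kelly's three theorems. Theorems 6 and 7 address his question.

Among related results, Kelly (2007b) proves an efficiency theorem for classes defined by counting empirical effects. Kelly and Mayo-Wilson (2010) admit stochastic strategies, under a path assumption on the possible sets of effects. Luo and Schulte (2006) characterize the language learners that minimize ordinal mind-change bounds over the whole remaining hypothesis space. Genin and Kelly (2019) derive Ockham principles from the avoidance of cycles and reversals. None of these treats arbitrary comparison classes. Conversely, the present results concern only deterministic strategies and the costs of section 1.2.

## 2 Simplicity Derived from Comparison Classes

### 2.1 Depth and Cores

For $C\subseteq K$, define:

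$$\begin{aligned}D_0(C)&=C;\\ D_{n+1}(C)&=\{w\in K: w\in\mathrm{cl}(D_n(C)\setminus H_w)\}.\end{aligned}$$

From a world in $D_n(C)$, nature can force $n$ changes of answer and finish in $C$. The construction adapts Cantor's derivative, as used by Luo and Schulte, and Hertling's levels of discontinuity (see de Brecht 2014), by requiring the process to finish in a prescribed set.

Since $D_{n+1}(C)\subseteq\mathrm{cl}(D_n(C))$, an open set that meets $D_{n+1}(C)$ meets $D_n(C)$. The **depth** of $C$ at $e$ is:

$$d(C,e)=\sup\{n:D_n(C)\cap K_e\ne\emptyset\},$$

with value $-1$ if $C$ misses $K_e$. Say that $C$ is **active** at $e$ if $0\le d(C,e)<\omega$. In that case its **core** is the nonempty set:

$$S(C,e)=D_{d(C,e)}(C)\cap K_e.$$

Say that $C$ **favors** answer $H$ at $e$ if $C$ is active at $e$ and $S(C,e)\subseteq H$.

For example, suppose that the question is how many ones occur in a Boolean stream with finitely many ones, and let $C$ be the answer "three". After a single one has appeared, $C$ has depth two and favors the answer "one".

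**Proposition 1 (depth)** *Let $C\subseteq K$ and $e\le x$.*

1. *$d(C,x)\le d(C,e)$.*
2. *Let $C$ be active at $e$. Then $d(C,x)=d(C,e)$ iff $K_x$ meets $S(C,e)$, in which case $S(C,x)=S(C,e)\cap K_x$. Hence, if $C$ favors $H$ at $e$ but not at $x$, then $d(C,x)<d(C,e)$.*
3. *Along each world $w$, either $C$ is eventually inactive or $C$ eventually favors $H_w$.*

**Proof of proposition 1.** Parts 1 and 2 follow from $K_x\subseteq K_e$. For part 3, the depth stabilizes along $w$ by part 1. If its final value is a natural number $n$, then $w\notin D_{n+1}(C)$. So some neighborhood of $w$ misses $D_n(C)\setminus H_w$. ■

### 2.2 Ockham's Razor

The **simplest worlds** at $e$ are the members of:

$$\mathrm{Simp}(e)=\bigcup\{S(C,e):C\in\mathcal C\text{ is active at }e\}.$$

This definition mentions neither costs nor strategies. Answer $H$ is **Ockham** at $e$ if $\emptyset\ne\mathrm{Simp}(e)\subseteq H$. Strategy $M$ is:

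- **Ockham** at $e$ if $M(e)=\,?$ or $\mathrm{Simp}(e)\subseteq M(e)$;
- **stalwart** at $e$ if it retains $M(e_-)$ whenever some class favors that answer at $e$;
- **normal** at $e$ if it is both.

Say that $M$ is **$C$-normal** at $e$ if it is normal there for the family $\{C\}$. Thus $M$ is normal iff it is $C$-normal for every $C\in\mathcal C$.

Node $e$ is a **dilemma** for $H$ if some class favors $H$ at $e$ and some other active class does not. Strategy $M$ **faces a dilemma** at $e$ if $e$ is a dilemma for $M(e_-)$. A strategy that is normal at $e$ faces no dilemma there.

Finally, $\mathcal C$ is **locally bounded** if along each world some one class is eventually active.

## 3 Worst-case Cost Bounds

Let $C$ be active at $e$, with depth $d$. Let $\sigma$ list the retraction times of $M$ along $e$ that are less than $|e|$. Let $\sigma^+$ be $\sigma*|e|$ if $M$ retracts at $e$, and $\sigma$ otherwise.

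If $d>0$, put $a_C=\omega$. If $d=0$, let $a_C$ be the greatest number of errors committed by $M$ before time $|e|$ in a world of $C\cap K_e$, so that $a_C\le|e|$. Define:

$$\begin{aligned}
W_C(M,e)&=(a_C,\ \sigma^+*\omega^{(d)});\\
V_C(M,e)&=\begin{cases}(a_C,\ \sigma*\omega^{(d)})&\text{if }M(e_-)=\,?\text{ or }C\text{ favors }M(e_-)\text{ at }e;\\ (a_C,\ \sigma*|e|*\omega^{(d)})&\text{otherwise.}\end{cases}
\end{aligned}$$

All rivals have the same $V_C$. All rivals that are free at $e$ have the same $W_C$. If $M$ is $C$-normal at $e$, then $W_C(M,e)=V_C(M,e)$.

### 3.1 Lower Bounds

The first argument is the familiar one of Kelly (2007a, proposition 11).

**Proposition 2 (forcing)** *Let $M$ be a solution at $e$, let $w\in D_n(C)\cap K_e$ and let $k\ge|e|$. Then there is $v\in C$ extending $w|k$ in which $M$ retracts at least $n$ times after time $k$ and, if $n>0$, commits at least $k$ errors.*

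**Proof of proposition 2, by induction on $n$.** For $n=0$, take $v=w$.

Let $w\in D_{n+1}(C)$. Choose $m\ge k$ such that $M(w|i)=H_w$ for $m\le i\le m+k$. Choose $u\in D_n(C)\setminus H_w$ extending $w|(m+k)$, and then $m'>m+k$ with $M(u|m')=H_u$. Along $u$, strategy $M$ retracts at some time in $(m+k,m']$.

If $n=0$, take $v=u$, in which the outputs $H_w$ supply the errors. If $n>0$, apply the induction hypothesis to $u$ and $m'$. ■

**Proposition 3 (lower bound)** *Let $M$ be a solution at $e$ and let $d=d(C,e)$.*

1. *If $d=\omega$, then every coordinate of $\lambda_C(M,e)$ is $\omega$.*
2. *If $C$ is active at $e$ and $w\in S(C,e)$, then*
$$\lambda_C(M,e)\ge(a_C,\ \rho(M,w)*\omega^{(d)})\ge W_C(M,e).$$
3. *If $C$ is active at $e$, then $\lambda_C(M,e)\ge V_C(M,e)$. If $M$ is not $C$-normal at $e$, the inequality is strict in a retraction coordinate.*

**Proof of proposition 3.**

Proof of 1. Apply proposition 2 with arbitrarily large $n$ and $k$.

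Proof of 2. Apply proposition 2 to $w$, with $k$ beyond the last retraction in $w$. The list $\rho(M,v)$ begins with $\rho(M,w)$ and continues with at least $d$ entries greater than $k$. Let $k$ tend to infinity. If $d>0$, the errors are unbounded. If $d=0$, the error bound holds by the definition of $a_C$.

Proof of 3. In the first case of the definition of $V_C$, the inequality follows from part 2. In the second case, choose $w\in S(C,e)\setminus M(e_-)$. Then $M$ retracts in $w$ at time $|e|$ or later, and part 2 applies again.

Normality can fail in two ways. First, $M$ may retract at $e$ although $C$ favors $M(e_-)$. Then $W_C>V_C$. Second, $M(e)$ may be an answer not favored by $C$. Choose $w\in S(C,e)\setminus M(e)$. Then $M$ retracts in $w$ after time $|e|$, so its retraction bound is at least $\sigma*(|e|+1)*\omega^{(d)}$. That exceeds both possible retraction parts of $V_C$. ■

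### 3.2 Upper Bounds

Fix $C$ and $e$. A retraction by $M$ at $x>e$ is **paid for** if there is $y\in[e,x)$ such that $M$ is constant on $[y,x)$ and $d(C,x)<d(C,y)$.

**Proposition 4 (upper bound)** *Let $M$ be a solution at $e$ and let $C$ be active at $e$. Suppose that every retraction at a node $x>e$ with $C\cap K_x\ne\emptyset$ is paid for. Then $\lambda_C(M,e)=W_C(M,e)$.*

**Proof of proposition 4.** Let $w\in C\cap K_e$ and $d=d(C,e)$. From $e$ onward along $w$, the depth is non-increasing and lies in $\{0,\ldots,d\}$. If $M$ retracts at $x$ and again at $x'>x$, the node $y'$ witnessing payment for $x'$ satisfies $y'\ge x$. So each retraction uses a separate drop in depth, and at most $d$ occur after time $|e|$.

If $d=0$, no answer produced at time $|e|$ or later is ever retracted in $w$, so each is true. Hence $\lambda_C(M,e)\le W_C(M,e)$. Proposition 3.2 gives equality. ■

**Proposition 5 (exact values)** *Let $M$ be a solution at $e$ and let $C$ be active at $e$.*

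1. *If $M$ is $C$-normal from $e$ onward, then $\lambda_C(M,e)=V_C(M,e)$.*
2. *Some rival of $M$ at $e$ has cost $V_C(M,e)$ on $C$.*
3. *If $M$ is free at $e$, some rival that is free at $e$ has cost $W_C(M,e)$ on $C$.*

**Proof of proposition 5.** For part 1, suppose that $M$ retracts $H$ at $x>e$ and that $C$ meets $K_x$. Then $C$ is active at $x_-$ and at $x$. By normality, it favors $H$ at $x_-$ but not at $x$. So the retraction is paid for, by proposition 1.2. Apply proposition 4, recalling that $W_C=V_C$.

For part 2, define a rival at $x\ge e$ as follows. Output the answer favored by $C$ if there is one, output $N(x)$ if $C$ misses $K_x$, and output ? otherwise. This strategy converges by proposition 1.3 and is $C$-normal from $e$ onward.

For part 3, change that rival's output at $e$ to ?. Its later retractions are still paid for. ■

All rivals have the same cost on an inactive class. Consequently:

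(∗) A solution $M$ at $e$ is optimal at $e$ iff $\lambda_C(M,e)=V_C(M,e)$ for every class $C$ active at $e$.

(∗∗) A solution $M$ at $e$ that is free at $e$ satisfies $M\le_e M'$ for all free rivals $M'$ iff $\lambda_C(M,e)=W_C(M,e)$ for every class $C$ active at $e$.

## 4 Efficiency for Arbitrary Comparison Classes

### 4.1 Optimality

**Theorem 1 (efficiency characterization)** *Let $(K,\Theta)$ be solvable, let $\mathcal C$ be any family of subsets of $K$, and let $M$ be a solution at $e$, with an arbitrary past. The following are equivalent:*

1. *$M$ is optimal from $e$ onward;*
2. *$M$ is Ockham and stalwart from $e$ onward.*

*If $\mathcal C$ is locally bounded, they are also equivalent to:*

3. *from $e$ onward, $M$ is unbeaten and faces no dilemma.*

**Proof of theorem 1.** By (∗) and proposition 3.3, optimality at a node implies normality at that node. By (∗) and proposition 5.1, (2) implies (1). Conditions (1) and (2) together imply (3).

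Assume (3) and local boundedness, and fix $x\ge e$. Let $L$ agree with $M$ before $x$, and for $y\ge x$ put:

$$L(y)=\begin{cases}L(y_-)&\text{if some class favors }L(y_-)\text{ at }y;\\ H&\text{if not, and }H\text{ is Ockham at }y;\\ ?&\text{otherwise.}\end{cases}$$

Let $w\in K_x$. Eventually along $w$, we have $M(y_-)=H_w$, and some class favors $H_w$ at $y$ by proposition 1.3. Since $M$ faces no dilemma, $H_w$ is Ockham at these nodes, so $L(y)=H_w$. Thus $L$ is a rival of $M$ at $x$. It is normal at $x$, because $x$ is no dilemma for $L(x_-)=M(x_-)$.

Let $C$ be a class active at $x$. Suppose that $L$ retracts $H$ at $z>x$, where $C$ meets $K_z$. Take the shortest $y\in[x,z)$ such that $L$ is constant on $[y,z)$. Either $y=x$ or $L$ adopts $H$ at $y$. In both cases $L$ is Ockham at $y$, so $C$ favors $H$ at $y$. No class favors $H$ at $z$. So the retraction is paid for.

By proposition 4, $\lambda_C(L,x)=W_C(L,x)=V_C(L,x)$. Hence $L$ is optimal at $x$. As $M$ is unbeaten at $x$, it too is optimal at $x$. ■

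An always optimal solution must therefore avoid any answer that could lead it into a dilemma. Say that $H$ is **safe** at $e$ if:

1. $H$ is Ockham at $e$;
2. whenever $x>e$ and $H$ is Ockham throughout $[e,x)$, node $x$ is no dilemma for $H$.

**Proposition 6 (existence of optimal solutions)** *Let $\mathcal C$ be locally bounded. An always optimal solution exists iff $H_w$ is eventually safe along each world $w$.*

**Proof of proposition 6.** Assume the condition. Output the safe answer when there is one, and ? otherwise. This strategy converges and is Ockham. If $H$ is safe at $e_-$ and some class favors it at $e$, then $H$ is Ockham at $e$ and so is safe at $e$. Hence the strategy is stalwart, and theorem 1 applies.

Conversely, let $M$ be always optimal, and hence always normal. Eventually along $w$, we have $M(e)=H_w$ and some class is active at $e$, so $H_w$ is Ockham at $e$. If $H_w$ is Ockham throughout $[e,x)$, stalwartness gives $M(x_-)=H_w$. Since $M$ faces no dilemma at $x$, answer $H_w$ is safe at $e$. ■

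### 4.2 Beating

One might expect a strategy to escape being beaten by trading losses on some classes for gains on others. That cannot happen at a node where it is free, however many classes there are and however they overlap.

**Proposition 7 (no trade-offs)** *Let $M$ be a solution at $e$ that is free at $e$. If no free rival beats $M$ at $e$, then $M\le_e M'$ for every free rival $M'$.*

**Proof of proposition 7.** Let $G$ be a set of nodes such that, along each $w\in K_e$, the nodes are eventually in $G$. Define the **delay** $M^G$ to agree with $M$ before $e$ and to satisfy, for $x\ge e$:

$$M^G(x)=\begin{cases}M(x)&\text{if }M\text{ is constant on }[y,x]\text{ for some }y\in G\cap[e,x];\\ ?&\text{otherwise.}\end{cases}$$

This is a free rival. Each of its errors and retractions is an error or retraction of $M$ at the same node. So $M^G\le_e M$, and by hypothesis the two strategies have equal costs on every class. That has two consequences.

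*Claim A.* Let class $C$ meet $K_e$, and let $k_C\le\omega$ be the supremum over $C\cap K_e$ of the number of retractions by $M$ after time $|e|$. Then the retraction part of $\lambda_C(M,e)$ is $\sigma^+*\omega^{(k_C)}$.

This is clear if $k_C$ is $0$ or $\omega$. Otherwise, consider the worlds of $C\cap K_e$ with exactly $k_C$ such retractions. It suffices to show that the time of the first of them is unbounded. Suppose that it is bounded by $t$, and take $G=\{x:|x|\ge t\}$. Then $M^G$ does not retract at any time in $(|e|,t]$. So it has fewer than $k_C$ retractions after time $|e|$ in every world of $C\cap K_e$. This contradicts the equality of costs.

*Claim B.* If class $C$ has depth $0$ at $e$, then $M$ commits at most $|e|$ errors in each world of $C\cap K_e$.

Take $G=\{x:M(x)\ne\,?\text{ and }C\cap K_x\subseteq M(x)\}$. This is a legitimate choice, by proposition 1.3 and the convergence of $M$. In $C\cap K_e$, the delay commits no errors from time $|e|$ on. Equality of costs proves the claim.

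Now fix a class $C$ active at $e$. Let $M^*$ agree with $M$ before $e$, put $M^*(e)=\,?$, and continue at $x>e$ by two rules.

1. Suppose that $M^*(x_-)=H\ne\,?$. Retain $H$ if $M(x)=H$ or $C$ favors $H$ at $x$. Otherwise output ?.
2. Suppose that $M^*(x_-)=\,?$. Adopt $H$ if $M(x)=H$, and $M$ has produced $H$ more than $|e|$ times along $x$, and $C$ either favors $H$ at $x$ or misses $K_x$. If there is no such $H$, output ?.

Along any $w\in K_e$, the three conditions for adoption eventually hold of $H_w$, by proposition 1.3. From then on, any other answer is dropped at once, and $H_w$ is adopted and kept. So $M^*$ is a free rival.

Next, compare $M^*$ with $M$ on an arbitrary class $C'$ that meets $K_e$. Suppose that $M^*$ adopts $H$ at $y>e$ and next retracts at $x$. Then $M(y)=H\ne M(x)$, so $M$ retracts in $(y,x]$. These intervals are disjoint along a world. So $M^*$ retracts no more often than $M$ in any world of $K_e$. By claim A, its retraction bound on $C'$ is no greater than that of $M$.

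If $d(C',e)>0$, the error bound of $M$ on $C'$ is $\omega$, by proposition 3. If $d(C',e)=0$, then by claim B an answer that $M$ has produced more than $|e|$ times along $x\ge e$ is true throughout $C'\cap K_x$. So $M^*$ commits no errors in $C'\cap K_e$ from time $|e|$ on.

Thus $M^*\le_e M$, and by hypothesis the costs are equal on every class.

Finally, suppose that $M^*$ retracts $H$ at $x>e$, where $C$ meets $K_x$. Then $C$ favored $H$ where it was adopted and does not favor it at $x$. So the retraction is paid for, and proposition 4 gives:

$$\lambda_C(M,e)=\lambda_C(M^*,e)=W_C(M,e).$$

Since $C$ was an arbitrary active class, (∗∗) completes the proof. ■

**Theorem 2 (efficient choice)** *Let $(K,\Theta)$ be solvable, let $\mathcal C$ be any family of subsets of $K$, and let $M$ be a solution. The following are equivalent:*

1. *at each $e$ where $M$ is free, $M\le_e M'$ for every free rival $M'$;*
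2. *at each $e$ where $M$ is free, no free rival beats $M$;*
3. *whenever $M$ adopts an answer at $e$, it never retracts after $e$ in any world of $\mathrm{Simp}(e)$.*

*In particular, a solution that is never beaten is Ockham whenever it adopts an answer.*

**Proof of theorem 2.** Conditions (1) and (2) are equivalent by proposition 7.

Suppose that $M$ adopts an answer at $e$ and later retracts in some $w\in S(C,e)$, where $C\in\mathcal C$. Then $\lambda_C(M,e)>W_C(M,e)$ by proposition 3.2. So (1) fails, by (∗∗).

Conversely, assume (3). Let $M$ be free at $e$ and let class $C$ be active at $e$. Suppose that $M$ retracts at $x>e$, where $C$ meets $K_x$. Since $M$ is free at $e$, the retracted answer was adopted at some $y\in[e,x)$ and held until $x$. By (3), $K_x$ misses $S(C,y)$. So the retraction is paid for, by proposition 1.2. Proposition 4 and (∗∗) yield (1).

For the last assertion, (3) and convergence imply that the adopted answer is true throughout $\mathrm{Simp}(e)$. ■

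**Proposition 8 (finite families)** *If $\mathcal C$ is finite, some solution satisfies the conditions of theorem 2.*

**Proof of proposition 8.** At $x$, retain the previous answer $H$ if $N(x)=H$ or some class favors $H$. Otherwise, output $N(x)$ if it is an answer that includes $\mathrm{Simp}(x)$, and output ? if it is not.

By proposition 1.3 and finiteness, $\mathrm{Simp}(x)\subseteq H_w=N(x)$ eventually along each $w$. So the strategy converges. If it adopts $H$ at $e$ and $w\in S(C,e)$, then $C$ favors $H$ from $e$ onward along $w$, by proposition 1.2. So condition (3) holds. ■

## 5 Data-driven Rankings

In this section, $\Lambda$ is a data-driven ranking, possibly transfinite, and $\mathcal C$ is its family of levels. Forcible paths and answer preservation are assumed only where stated.

### 5.1 The Exact Scope of Kelly's Theorem

**Proposition 9 (depth and rank)** *Let $C\subseteq K$ and $w\in D_n(C)\cap K_e$. Then $K_e$ contains worlds $w=w_0,\ldots,w_n$ of strictly increasing rank, with $w_n\in C$.*

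**Proof of proposition 9.** If $n>0$, choose $x\ge e$ along $w$ with $w\in B_x\subseteq H_w$. Then $K_x$ contains some $w_1\in D_{n-1}(C)\setminus H_w$. Since $w_1\notin B_x$, its rank exceeds that of $w$. Iterate. ■

Suppose that level $C$ meets $K_e$ and that exactly $m<\omega$ lower levels do. Proposition 9 shows that $d(C,e)\le m$, and that $S(C,e)\subseteq B_e$ if equality holds. In particular, the lowest level has depth $0$ and core $B_e$. Hence $\mathcal C$ is locally bounded, and $\Lambda$-normality at $e$ is just $C$-normality for the lowest level $C$ that meets $K_e$. It follows that:

(†) Normality at $e$ implies $\Lambda$-normality at $e$. The converse holds if $e$ is a dilemma for neither $M(e)$ nor $M(e_-)$.

**Theorem 3 (exact scope)** *Let $\Lambda$ be a data-driven ranking whose levels are the comparison classes. The following are equivalent:*

1. *the always optimal solutions, the always $\Lambda$-normal solutions and the never beaten solutions coincide;*
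2. *$M_\Lambda$ is always optimal;*
3. *no node $e$ is a dilemma for an answer that is $\Lambda$-Ockham at $e$ or at $e_-$.*

**Proof of theorem 3.** Clearly (1) implies (2).

Assume (2), so that $M_\Lambda$ is always normal by theorem 1. If $H$ is $\Lambda$-Ockham at $e$, then $M_\Lambda(e)=H$, so every active level favors $H$. If $H$ is $\Lambda$-Ockham at $e_-$, then $M_\Lambda(e_-)=H$, and $M_\Lambda$ faces no dilemma at $e$. So (3) holds.

Assume (3). By (†), a strategy is always $\Lambda$-normal iff it is always normal. By theorem 1, the solutions of this kind are the always optimal ones, and these are never beaten.

Now let solution $M$ violate $\Lambda$-normality at $e$, with $e$ minimal. Consider the rival that follows $M_\Lambda$ from $e$ onward. It is $\Lambda$-normal before $e$ and from $e$ onward. By (3) and (†), it is normal from $e$ onward, and so it is optimal at $e$. By proposition 3.3, it costs strictly less than $M$ on the lowest level. So $M$ is beaten at $e$. ■

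### 5.2 Arbitrary Pasts

**Theorem 4 (stable efficiency characterization)** *Let $\Lambda$ be a data-driven ranking whose levels are the comparison classes. Suppose that no $x\ge e$ is a dilemma for any answer. For a solution $M$ at $e$, with an arbitrary past, the following are equivalent:*

1. *$M$ is optimal from $e$ onward;*
2. *$M$ is $\Lambda$-normal from $e$ onward;*
3. *$M$ is unbeaten from e onward.*

*If $\Lambda$ has values in $\omega$, "unbeaten" may be replaced by "not strongly beaten".*

*Conversely, if a nonempty node $x$ is a dilemma for some answer, then some solution is $\Lambda$-normal from $x$ onward and is not optimal at $x$.*

**Proof of theorem 4.** Theorem 1 and (†) show that (1) and (2) are equivalent, and (1) implies (3). An unbeaten strategy is not strongly beaten.

Suppose that $M$ is not $\Lambda$-normal at some $x\ge e$. All active levels favor the same answers at $x$, so $M$ fails to be $C$-normal at $x$ for every active level $C$. The rival that follows $M_\Lambda$ from $x$ onward is optimal at $x$. By proposition 3.3, it costs strictly less than $M$ on every active level. So $M$ is beaten. If $\Lambda$ has values in $\omega$, every level that meets $K_x$ is active, so $M$ is strongly beaten.

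For the converse, let $x$ be a dilemma for $H$. Output $H$ at $x_-$ and follow $M_\Lambda$ elsewhere. This solution faces a dilemma at $x$, so it is neither normal nor optimal there. ■

The strict inequalities in this argument occur in retraction coordinates. So theorem 4 also holds when errors are left out of the cost.

**Proposition 10 (Kelly's cases)** *Every simplicity concept satisfies condition (3) of theorem 3. A univocal or strong simplicity concept has no dilemmas.*

**Proof of proposition 10.** Let $P_0,P_1,\ldots$ be a forcible path at $e$, and let $C$ be the level containing $P_m$. Since $\Lambda$ preserves answers, $P_{j+1}$ misses $H_w$ for each $w\in P_j$. Downward induction gives $P_j\subseteq D_{m-j}(C)$. By proposition 9:

$$d(C,e)=m\quad\text{and}\quad P_0\subseteq S(C,e)\subseteq B_e.$$

So an answer that is $\Lambda$-Ockham at $e$ is favored there by every active level.

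Suppose that $H$ is $\Lambda$-Ockham at $e_-$ but not at $e$. Answer preservation gives $H\cap K_{e_-}=B_{e_-}$. If $K_e$ met this set, then $B_e$ would be included in it. So $H$ is refuted at $e$, and no level favors it. This proves the first assertion.

In the univocal case, all cores at $e$ lie in the one answer that includes $B_e$. In the strong case, one may take $P_j=L_j$, so all cores equal $B_e$. ■

Theorems 3 and 4 therefore contain theorems 1–3 of Kelly (2007a), and extend the last of these to the joint cost of errors and timed retractions. The worst cases for errors and for retractions may occur in different worlds, as the definition by least upper bounds permits.

### 5.3 Answer Preservation without Forcible Paths

When $\Lambda$ preserves answers, the never beaten solutions have a complete description, whether or not there are dilemmas. In the statement, "Ockham" has the meaning of section 2.2.

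**Theorem 5 (never beaten solutions)** *Let $\Lambda$ be a data-driven, answer-preserving ranking whose levels are the comparison classes. A solution is never beaten iff it adopts only Ockham answers and retracts each answer exactly when that answer is refuted.*

**Proof of theorem 5.** Note first that if $H$ is Ockham at $y$, then $H\cap K_y=B_y=\mathrm{Simp}(y)$. Moreover, $H\cap K_x=B_x$ at each $x\ge y$ where $H$ is not refuted.

Let $M$ be never beaten. By theorem 2 and this observation, $M$ adopts only Ockham answers and retains them while they are unrefuted.

Suppose that $M$ retains a refuted answer $H$ at $x$. Let $M'$ output ? at each $y\ge x$ such that $M$ is constant on $[x,y]$, and let it agree with $M$ elsewhere. In every world of $K_x$, this removes errors and moves the retraction of $H$ forward to time $|x|$. So $M'$ is a rival with $M'\le_x M$.

In a world $w\in B_x$, strategy $M$ retracts $H$ at some $z>x$. It is free at $z$, and the level of $w$ has depth $0$ there. By theorem 2 and (∗∗), $M$ does not retract again in $w$. So the last retraction in $w$ occurs at time $|x|$ for $M'$ and later for $M$. Hence $M'$ beats $M$ at $x$, which is a contradiction.

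Conversely, let $M$ behave as stated. Then it satisfies condition (3) of theorem 2. If $M$ is free at $e$, then $M(e_-)$ is ? or is refuted at $e$. So $W_C=V_C$ for all active $C$, and $M$ is optimal at $e$ by (∗) and (∗∗).

Suppose instead that $M$ retains $H$ at $e$, so that $H\cap K_e=B_e$. Let $M'\le_e M$ be a rival. In worlds of $B_e$, strategy $M$ does not retract at time $|e|$ or later. By comparison on the lowest level, neither does $M'$. So $M'$ agrees with $M$ at each $x\ge e$ where $H$ is unrefuted, and the two have equal costs in each world of $B_e$.

In any other world of $K_e$, strategy $M$ must retract $H$. So that world has a shortest initial segment $x$ at which $H$ is refuted. There $M$ is free, and hence optimal, and $M'$ is a rival. So $M\le_x M'$. Taking suprema over $B_e$ and these sets $K_x$ gives $M\le_e M'$. Thus $M$ is unbeaten at $e$. ■

### 5.4 An Example

A **word problem** is specified by a finite, nonempty list of **blocks**. Each block is a finite, nonempty list of nonempty words without repeated letters. The first input selects a block, and the second selects a word $a_0\cdots a_k$ in that block. The remaining inputs are Boolean, with at most $k$ ones. The answers are the letters, and $a_j$ is true if exactly $j$ ones occur. Every word problem is solvable, by counting ones.

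Take the two blocks $\{ab\}$ and $\{a,b\}$, and rank $a$ below $b$. This ranking is data-driven and preserves answers. At the empty node, both levels favor $a$. At the node $e$ that selects the second block, each level favors its own answer, so $e$ is a dilemma for $a$. By theorems 1 and 5:

- $M_\Lambda$ is never beaten, but it is not optimal at $e$;
- the strategy that waits for one input and then follows $M_\Lambda$ is always $\Lambda$-normal, but it is beaten;
- the strategy that waits for two inputs and then follows $M_\Lambda$ is always optimal.

So Kelly's three conditions can pick out three different sets of solutions, even with only two answers.

## 6 Existence of Simplicity Concepts

### 6.1 With Refinement

Kelly (2007a, proposition 10) observes that a data-driven ranking can be made to preserve answers by intersecting the answers with its levels. So some refinement of $\Theta$ has a simplicity concept iff $(K,\Theta)$ has an $\omega$-valued, data-driven ranking with a forcible path at every node. In this subsection, depth is always computed for the original question $\Theta$.

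**Proposition 11 (finite depth)** *If $d(K,b)<\omega$ at node $b$, then $(K_b,\Theta)$ has a data-driven ranking with finitely many levels and a forcible path at every node.*

**Proof of proposition 11.** For $w\in K_b$, let $h(w)$ be the eventual value of $d(K,w|i)$. Rank $w$ by $d(K,b)-h(w)$.

By proposition 1.3, choose $x\ge b$ along $w$ such that $d(K,x)=h(w)$ and $K$ favors $H_w$ at $x$. Each $v\in K_x$ has $h(v)\le h(w)$. If equality holds, then $K$ favors $H_w$ from $x$ onward along $v$, by proposition 1.2. It also eventually favors $H_v$, so $H_v=H_w$. Hence the ranking is data-driven.

Now let $x\ge b$ be arbitrary, with $d(K,x)=n$. For $j\le n$, define:

$$Q_j=\{w\in D_j(K)\cap K_x:h(w)=j\}.$$

Each world of $D_j(K)$ has $h\ge j$, so $Q_n=S(K,x)\ne\emptyset$. A world $w\in Q_j$ with $j>0$ is a limit of worlds $v\in D_{j-1}(K)\setminus H_w$. By the preceding paragraph, those sufficiently near $w$ have $h(v)<j$, so they lie in $Q_{j-1}$. Thus $Q_n,\ldots,Q_0$ is a forcible path at $x$. ■

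A space is **meager in itself** if it is a countable union of nowhere dense subsets of itself. The empty space qualifies.

**Theorem 6 (existence up to refinement)** *Let $(K,\Theta)$ be solvable. The following are equivalent:*

1. *some refinement of $\Theta$ has a simplicity concept;*
2. *some closed set $Z\subseteq K$ is meager in itself and meets every $K_e$ for which $d(K,e)=\omega$.*

**Proof of theorem 6.** Assume (1), with ranking $\Lambda$. It is data-driven for $\Theta$ as well. Let $Z$ be the set of worlds such that $\Lambda$ is unbounded on each of their neighborhoods. This set is closed.

If $\Lambda$ is unbounded on $K_e$, the forcible path at $e$ is infinite. Each $P_j$ lies in the closure of every later $P_k$, so $P_j\subseteq Z$. Hence $\Lambda$ is unbounded on $Z\cap K_e$. It follows that each closed set $Z\cap\{w:\Lambda(w)\le n\}$ is nowhere dense in $Z$, and these sets cover $Z$. If $d(K,e)=\omega$, then $\Lambda$ is unbounded on $K_e$ by proposition 9, so $Z$ meets $K_e$. This proves (2).

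Assume (2). If $Z$ is empty, apply proposition 11 at the empty node. Otherwise, write $Z$ as an increasing union of closed sets $Z_n$, each nowhere dense in $Z$. Define:

$$F_n=\{w\in Z_n:N(w|i)=N(w|n)\text{ for all }i\ge n\}.$$

The sets $F_n$ are closed, increasing and nowhere dense in $Z$, and they cover $Z$. The map $w\mapsto H_w$ is locally constant on each of them.

*Construction.* Certain nodes will be called **marks** and others **terminal**, and each of these will have a **generation**. The empty node is a mark of generation $0$. For a mark $m$ of generation $g$, put:

$$A_m=F_n\cap K_m,\quad\text{where }n\ge|m|\text{ is least such that this set is nonempty.}$$

An **exit** of $m$ is a minimal node $x>m$ such that $K_x$ misses $A_m$. Each exit has generation $g+1$. It is a mark if $K_x$ meets $Z$, and it is terminal otherwise. Since $A_m$ is closed, $K_m$ is the disjoint union of $A_m$ and the sets $K_x$ for the exits $x$ of $m$.

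No world $w$ extends infinitely many marks. Otherwise $w\in Z$, because $Z$ is closed, and so $w\in F_k$ for some $k$. Then $w\in A_m$ at a mark $m$ along $w$ with $|m|\ge k$, and $w$ extends no exit of $m$.

So $K$ is partitioned by the sets $A_m$, for marks $m$, and $K_b$, for terminal nodes $b$. On $A_m$, let $\Lambda$ be the generation of $m$. If $b$ is terminal, then $d(K,b)<\omega$ by (2). On $K_b$, let $\Lambda$ be the generation of $b$ plus the rank supplied by proposition 11.

*The ranking is data-driven.* On each terminal $K_b$, this follows from proposition 11. If $w\in A_m$, then $B_x=A_m\cap K_x$ for all $x\ge m$ along $w$. Eventually this set lies in $H_w$, by local constancy.

*Forcible paths exist.* If $x$ extends a terminal node, use proposition 11. Otherwise, let $m$ be the last mark with $m\le x$, and let $g$ be its generation. Then $K_x$ meets $A_m$, so $g$ is the least rank in $K_x$. Define:

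$$P_j=K_x\cap\bigcup\{A_{m'}:m'\text{ is a mark of generation }g+j\}.$$

Then $P_0\ne\emptyset$. Let $w\in P_j\cap A_{m'}$, and let $y$ be any node along $w$ that extends both $x$ and $m'$. Since $A_{m'}$ is nowhere dense in $Z$, some world of $Z\cap K_y$ extends an exit $m''$ of $m'$. That exit is a mark. Also $m''>y$, since $K_y$ meets $A_{m'}$. So $\emptyset\ne A_{m''}\subseteq K_y\cap P_{j+1}$.

Hence $P_j\subseteq\mathrm{cl}(P_{j+1})$ for all $j$. These sets form a forcible path through the ranks $g,g+1,\ldots$, which are all the ranks in $K_x$. ■

Suppose that $K$ is a $G_\delta$ subset of $I^\omega$, as it is when $K$ is closed. Then $Z$ is completely metrizable, so the Baire category theorem forces it to be empty. By propositions 3.1 and 5.2, a refinement with a simplicity concept then exists **exactly when some solution has a fixed finite bound on its number of retractions**.

For example, let the first input be a number $n$, followed by a Boolean stream with at most $n$ ones, and ask how many ones occur. Here $K$ is closed and has infinite depth, so no refinement has a simplicity concept. Nevertheless, ranking worlds by their number of ones is data-driven. Every core at $e$ lies in $B_e$, which lies in one answer. So there are no dilemmas, and theorems 3 and 4 apply.

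### 6.2 Without Refinement

**Theorem 7 (existence without refinement)** *It is NP-complete to decide, from its list of blocks, whether a word problem has a simplicity concept.*

**Proof of theorem 7.** An answer-preserving, $\omega$-valued ranking is a function $r$ from letters to natural numbers. It is a simplicity concept iff:

1. $r$ increases strictly along each word;
2. each block contains a word that attains all the values of $r$ on that block;
3. some word attains all the values of $r$.

To see this, note that a world with $j<k$ ones for the word $a_0\cdots a_k$ is a limit of worlds with $j+1$ ones. So (1) is equivalent to being data-driven. Given (1), the sets of worlds with a fixed number of ones provide forcible paths once the word has been selected.

At an earlier node, a word that attains all the remaining values provides a forcible path in the same way. Conversely, given a forcible path, any $w\in P_0$ lies in the closure of every $P_j$. So the open set of worlds that share the block and word of $w$ meets every remaining level. This accounts for (2) and (3).

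Only the relative order of the values of $r$ matters, so the decision problem is in NP.

For hardness, take an instance of 3SAT on $n$ variables, with three distinct variables in each clause. This form of the problem is NP-complete (Garey and Johnson 1979). Use letters $\mathsf t_i,\mathsf f_i,\mathsf v_i$ for each variable $i$ and a letter $\mathsf c$ for each clause. Take the following blocks:

- the block $\{\mathsf t_1\mathsf f_1\cdots\mathsf t_n\mathsf f_n\}$;
- for each variable $i$, the block $\{\mathsf t_i\mathsf f_i,\ \mathsf v_i\}$;
- for each clause $\mathsf c$ on variables $i<j<k$, the blocks $\{\mathsf v_i\mathsf v_j\mathsf v_k,\ \mathsf c\}$ and $\{\mathsf s_i\mathsf s_j\mathsf s_k,\ \mathsf c\}$.

Here $\mathsf s_l$ stands for $\mathsf t_l$ if variable $l$ occurs positively in the clause, and for $\mathsf f_l$ otherwise.

Let $r$ satisfy (1)–(3). The first block makes the values $r(\mathsf t_i),r(\mathsf f_i)$ all distinct. In every other block, the longer word must witness (2). So $r(\mathsf v_i)$ is $r(\mathsf t_i)$ or $r(\mathsf f_i)$, which defines a truth assignment. For each clause, $r(\mathsf c)$ equals both some $r(\mathsf v_l)$ and some $r(\mathsf s_{l'})$. Distinctness forces $l=l'$, so the clause is satisfied.

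Conversely, given a satisfying assignment, put $r(\mathsf t_i)=2i$ and $r(\mathsf f_i)=2i+1$. Choose $r(\mathsf v_i)$ from these two values according to the assignment. Put $r(\mathsf c)=r(\mathsf v_l)$ for a variable $l$ that satisfies the clause. Then (1)–(3) hold. ■

One matter remains unsettled. Theorem 2 describes where a never beaten solution may adopt an answer, for every family of classes. Theorem 5 completes the description only for the levels of a data-driven, answer-preserving ranking.

**Question 1** *For an arbitrary family of comparison classes, which ways of resolving dilemmas leave a solution never beaten?*
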